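# Security of Modular Hashing without Fourier Series

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Secure Modular Hash of Jiménez, Raj, Portelo and Trancoso rounds a randomly shifted Gaussian projection and reduces it modulo an integer k ≥ 2. Their security theorem bounds the mutual information between the hashes of two fixed vectors under a secret random key. We give an elementary proof, which uses no infinite series and never computes the joint distribution of the hashes. Its central step is that a tent function lies below a sine arch through its apex. The resulting bound has twice the original exponent, which is best possible. Separately, we obtain the known series for the collision probability from the sine expansion of the same tent.**

## I. Introduction

Alice hashes two vectors $x_1$ and $x_2$ under one secret key and sends the results to Bob. If the vectors are close, she wants him to notice. If they are far apart, she wants him to see little more than two independent random symbols. How much mathematics does she need to be sure of the latter?

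Jiménez, Raj, Portelo and Trancoso [1] designed the *Secure Modular Hash* (SMH) $Q_k$ for this purpose. It builds on the locality sensitive hash of [2] and on the binary scheme of Boufounos and Rane [3], who proved exponential decay of the mutual information for their hash bits. The SMH has an integer modulus $k\ge2$ and a resolution $\delta>0$. Its main guarantee [1, Theorem 5] is that, for fixed $x_1,x_2$ and a random key,

$$I\big(Q_k(x_1);Q_k(x_2)\big)\le \frac{k^2}{3}\,\rho,\qquad\text{where }\ \rho=e^{-2\left(\frac{\pi\|x_1-x_2\|}{\delta k}\right)^2}. \tag{1}$$

The analyses of such hashes that we know begin with an exact Fourier series. Boufounos [4] writes the conditional collision probability for $k=2$ as a triangle convolved with an impulse train, and applies Parseval's theorem. The proofs of [1] are in an online appendix that we could not consult, but [1, Theorem 2] states the corresponding series for general $k$, and the sequel [5] uses the method of [4]. The shortest derivation we know is that of Schellekens and Jacques [6, Proposition 3], which extends [7]. It multiplies the Fourier series of two periodic functions and averages over the key. To reach (1) from there, one computes the coefficients of the quantization cells, bounds the resulting series for the joint distribution, and substitutes into the mutual information.

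In this paper we prove (1) by a comparison of two functions. The collision probability is given by a Gaussian average of a piecewise linear "tent". The tent lies below a sine arch, and averaging a sine just multiplies it by $\rho$. This removes the Fourier expansion, its convergence theory, the coefficients and the estimate of their sum. We use only Jensen's inequality, the data processing inequality, the central limit theorem for coin tosses, and the formula $\mathbb E\cos(\omega G)=e^{-\omega^2\sigma^2/2}$ for $G\sim\mathcal N(0,\sigma^2)$. Under the same assumptions as (1), we obtain the stronger bound

$$I\big(Q_k(x_1);Q_k(x_2)\big)\le\log\big(1+(k-1)\rho^2\big).$$

The ingredients have precedents. Wilson [8] bounds mixing times by combining a height function, monotonicity and the lowest sine mode, and our tent plays the part of his height function. Lemma 2 is a form of the classical maximum principle for the heat equation. Bounding information by a collision probability is standard in privacy amplification [9], and the doubling of the variance in Section III-C is familiar from reversible Markov chains. Our contribution is to combine these into a proof of (1).

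We recall the hash in Section II and give the whole proof in Section III. Section IV, which that proof does not need, recovers the remaining theorems of [1] and shows that our exponent is optimal.

## II. Secure Modular Hashing

**Definition** ([1])**:** Fix an integer $k\ge2$ and a real $\delta>0$, and put $q(y)=\lfloor y\rfloor \bmod k$. The hash of $x\in\mathbb R^N$ is

$$Q_k(x)=q(\varphi^\top x+U),$$

where the key consists of independent variables $\varphi\sim\mathcal N(\mathbf 0,\delta^{-2}I_N)$ and $U\sim\mathrm{unif}[0,k)$.

The vectors $x_1,x_2$ are fixed throughout, and the randomness of their hashes comes from the shared key. We write

$$\sigma=\|x_1-x_2\|/\delta,\qquad \rho=e^{-2\pi^2\sigma^2/k^2}.$$

## III. Properties of the Hash

### A. A single hash is uniform

**Theorem 1.** For every $x$, the hash $Q_k(x)$ is uniform on $\{0,\dots,k-1\}$.

This rests on the principle of the one-time pad.

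**Proposition 1.** Let $U\sim\mathrm{unif}[0,k)$ be independent of a random vector $Z$, and let $f$ be a measurable real function. Then $(U+f(Z))\bmod k$ is uniform on $[0,k)$ and independent of $Z$.

*Proof:* Given $Z$, we are rotating a uniform point of a circle by a fixed amount. ∎

*Proof of Theorem 1:* Take $Z=\varphi$ and $f(\varphi)=\varphi^\top x$, and round down. ∎

Proposition 1 also describes a pair of hashes. Put $Y=(\varphi^\top x_1+U)\bmod k$ and $G=\varphi^\top(x_2-x_1)$. Then $Y\sim\mathrm{unif}[0,k)$ and $G\sim\mathcal N(0,\sigma^2)$ are independent, and

$$Q_k(x_1)=q(Y),\qquad Q_k(x_2)=q(Y+G). \tag{2}$$

For any such independent $Y$ and $G$, we denote the collision probability by

$$c(\sigma)=\mathbb P\big(q(Y)=q(Y+G)\big).$$

### B. Collisions and the distance between the vectors

**Theorem 2.** For every $\sigma\ge0$,

$$1\le k\,c(\sigma)\le 1+(k-1)\,e^{-2\pi^2\sigma^2/k^2}.$$

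We prepare the proof with two lemmas. Let the *tent* $F$ be the odd, $k$-periodic function whose graph on $[0,k/2]$ joins the points

$$(0,\,0),\qquad(\tfrac12,\,k-1),\qquad(\tfrac k2,\,0)$$

by straight segments.

**Lemma 1.** $k\,c(\sigma)-1=\mathbb E\,F(\tfrac12+G)$.

*Proof:* The offset $V=Y-\lfloor Y\rfloor-\frac12$ is uniform on $[-\frac12,\frac12)$ and independent of $G$. A collision occurs exactly when $V+G$ lies in $C=[-\frac12,\frac12)+k\mathbb Z$. Away from its corners, $F$ has slope $2(k-1)$ on $C$ and slope $-2$ elsewhere, so $\frac12F'=k\mathbb I_C-1$. Integrating over $V$,

$$k\,c(\sigma)-1=\tfrac12\,\mathbb E\,F'(V+G)=\tfrac12\,\mathbb E\big[F(G+\tfrac12)-F(G-\tfrac12)\big].$$

Finally, $-F(G-\frac12)=F(\frac12-G)$ has the same distribution as $F(\frac12+G)$. ∎

**Lemma 2.** If $g$ is continuous, odd, $k$-periodic and nonnegative on $[0,k/2]$, then $\mathbb E\,g(\frac12+G)\ge0$.

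*Proof:* Let $\varepsilon=1/(2m)$ for a positive integer $m$, so that the grid $\varepsilon\mathbb Z\cap[0,k/2]$ contains $\frac12$ and $\frac k2$. Let $W_n$ be a sum of $n$ independent fair signs, and put $g_n(z)=\mathbb E\,g(z+\varepsilon W_n)$. Each $g_n$ is odd and $k$-periodic, so it vanishes at the endpoints $0$ and $k/2$. At the other grid points we use

$$g_{n+1}(z)=\tfrac12\big(g_n(z-\varepsilon)+g_n(z+\varepsilon)\big).$$

By induction, every $g_n$ is nonnegative on the grid, and in particular $g_n(\frac12)\ge0$. Take $n=\lfloor\sigma^2/\varepsilon^2\rfloor$ and let $m\to\infty$. Since $g$ is bounded and continuous, the central limit theorem gives $g_n(\frac12)\to\mathbb E\,g(\frac12+G)$. ∎

*Proof of Theorem 2:* The sine

$$S(z)=(k-1)\,\frac{\sin(2\pi z/k)}{\sin(\pi/k)}$$

is concave on $[0,k/2]$ and passes through the three points that define the tent. Hence $0\le F\le S$ on this interval. Applying Lemma 2 to $F$ and to $S-F$ gives

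$$0\le\mathbb E\,F(\tfrac12+G)\le\mathbb E\,S(\tfrac12+G)=(k-1)\,\mathbb E\cos\frac{2\pi G}{k}=(k-1)\rho,$$

where the first equality uses the addition formula and the symmetry of $G$. Lemma 1 completes the proof. ∎

Theorem 2 replaces the constant $k^2/3$ of [1, Lemma 1] by $k-1$, which is exact at $\sigma=0$. For $k=2$ this inequality is in [4, Lemma 3.1]. It is deduced there from the series, by an argument that also extends to larger $k$.

### C. The security theorem

We now pass from collisions to information.

**Theorem 3 (main theorem).** For every integer $k\ge2$, every $\delta>0$ and all fixed $x_1,x_2\in\mathbb R^N$,

$$I\big(Q_k(x_1);Q_k(x_2)\big)\le\log\big(1+(k-1)\rho^2\big)\le\frac{k^2}{3}\,\rho,$$

whether information is measured in nats or in bits.

*Proof:* In the notation of (2), let $B=q(Y+G)$ and $p_b=\mathbb P(B=b\mid Y)$. The first hash is a function of $Y$, and $B$ is uniform. By data processing and then Jensen's inequality,

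$$I\big(Q_k(x_1);Q_k(x_2)\big)\le I(Y;B)=\mathbb E\sum_b p_b\log(kp_b)\le\log\Big(k\,\mathbb E\sum_b p_b^2\Big).$$

Let $G'$ be a copy of $G$ independent of $(Y,G)$. Then

$$\mathbb E\sum_b p_b^2=\mathbb P\big(q(Y+G)=q(Y+G')\big)=c(\sqrt2\,\sigma),$$

because, by Proposition 1, $(Y+G)\bmod k$ is uniform and independent of $G'-G\sim\mathcal N(0,2\sigma^2)$. Theorem 2 at $\sqrt2\,\sigma$ gives the first inequality.

For the second it suffices to treat bits, which give the larger value. The number $L=\log_2(1+(k-1)\rho^2)$ is at most $(k-1)\rho^2/\ln2$, and also at most $\log_2k\le k-1$. Taking the geometric mean,

$$L\le\frac{(k-1)\rho}{\sqrt{\ln2}}\le\frac{k^2}{3}\,\rho,$$

since $k-1\le k^2/4$ and $\sqrt{\ln 2}>3/4$. ∎

This proves (1) at every distance. The first inequality of Theorem 3 is an equality when $x_1=x_2$. With $J$ independent keys the $J$ pairs of hashes are independent, so the mutual information and both bounds are multiplied by $J$.

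## IV. Applying the Tent Identity

We turn to the other results of [1]. The exact collision probability is itself a Fourier series, so here, for the first time, we expand a function. We do not claim that this derivation is shorter than specializing [6]. It does involve only one absolutely convergent series.

**Theorem 4** ([1, Theorem 2])**.** With $\mathrm{sinc}(t)=\sin(\pi t)/(\pi t)$,

$$\mathbb P\big(Q_k(x_1)=Q_k(x_2)\big)=\frac1k\Big(1+2\sum_{n=1}^\infty\mathrm{sinc}^2\Big(\frac nk\Big)\rho^{n^2}\Big).$$

*Proof:* Put $\omega_n=2\pi n/k$. One integration by parts gives the sine coefficients of the odd function $F$:

$$b_n=\frac4k\int_0^{k/2}F(z)\sin(\omega_nz)\,dz=\frac{8}{k\omega_n}\int_0^{k/2}\big(k\mathbb I_C(z)-1\big)\cos(\omega_nz)\,dz=\frac{8\sin(\omega_n/2)}{\omega_n^2}.$$

A continuous periodic function with absolutely summable Fourier coefficients is the uniform sum of its Fourier series. We may therefore average term by term in Lemma 1:

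$$k\,c(\sigma)-1=\sum_{n\ge1}b_n\sin(\omega_n/2)\,e^{-\omega_n^2\sigma^2/2}=2\sum_{n\ge1}\mathrm{sinc}^2(n/k)\,\rho^{n^2}.\qquad ∎$$

The expected fraction of mismatches among $J$ hashes is $1-c(\sigma)$, so [1, Theorem 3] follows. The series also shows that Theorem 3 has the right exponent for each fixed $k$.

**Corollary 1.** In nats, $I\big(Q_k(x_1);Q_k(x_2)\big)\ge 8k^{-2}\,\mathrm{sinc}^4(1/k)\,\rho^2$.

*Proof:* Pinsker's inequality says that $D_{KL}(P\|P')\ge2\,(P(E)-P'(E))^2$ for every event $E$. Apply it to the joint distribution of the hashes, the product of its marginals, and the event of a collision. This gives $I\ge2(c(\sigma)-1/k)^2$. Now keep the term $n=1$ in Theorem 4. ∎

The last result needs only Theorem 2.

**Corollary 2** ([1, Theorem 4])**.** Let $P$ be the distribution of the collision indicators of $x_1,x_2$ under $J$ independent keys, and let $P_\infty$ be that of $J$ independent Bernoulli$(1/k)$ variables. If

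$$\|x_1-x_2\|>\frac{\delta k}{\pi}\sqrt{\frac12\ln\frac{k^2}{3(k-1)}},$$

then $D_{KL}(P_\infty\|P)\le\frac23J(k-1)\rho$ in nats.

*Proof:* The hypothesis says that $\rho<3(k-1)/k^2$. By Theorem 2, $k\,c(\sigma)=1+(k-1)\lambda$ with $0\le\lambda\le\rho$. The divergence equals $Jd$, where

$$d=-\tfrac1k\ln\big(1+(k-1)\lambda\big)-\tfrac{k-1}{k}\ln(1-\lambda).$$

If $k\ge3$, then $\lambda\le\frac23$. Convexity and $\ln3<\frac43$ give $-\ln(1-\lambda)\le2\lambda$, so $d\le\frac23(k-1)\lambda$. If $k=2$, then $\lambda\le\frac34$. Convexity and $\ln\frac{16}7<1$ give $d=-\frac12\ln(1-\lambda^2)\le\frac23\lambda$. ∎

## V. Conclusion

The security theorem for modular hashing follows from the concavity of one sine arch, a positivity property of coin tossing, and Jensen's inequality. The exact collision probability is not needed, and the argument yields the optimal exponent.

As in [1, Theorem 5], the guarantee concerns two fixed vectors and an observer who does not know the key. It does not bound what three or more hashes under the same key reveal jointly.
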